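# A sharp threshold for locating the ancestors of admixed individuals without a reference panel, under rough stationary allele frequencies

Claude

*Autonomous unpublished manuscript*

## Abstract

Spatial ancestry methods usually give each genome one location, although its ancestors were born in many places. We study admixture in the nonparametric model of Bhaskar, Javanmard, Courtade and Tse. Each individual inherits equally from a known number $k$ of ancestors in a convex planar habitat, and is typed at $p$ unlinked SNPs. Allele frequencies have an unknown stationary covariance of known roughness $\alpha\in(0,2)$, with a power-law spectrum and a variogram that is locally the $\alpha$th power of a norm. Birthplaces within a family are conditionally independent, with random Lipschitz densities whose average is bounded below.

We prove that $O(k^{2+\alpha/2})$ SNPs and polynomially many individuals suffice to separate all but a small fraction of the ancestors, in polynomial time. No unadmixed or geolocated sample is needed. The ancestors are resolved more finely than their typical spacing $k^{-1/2}$, and the map is recovered to any fixed accuracy up to an affine transformation. For common variants, the same order of SNPs is necessary even for an estimator that knows every allele frequency surface.

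## 1 Introduction

Genotypes carry enough information to redraw the map on which they were sampled (Novembre et al., 2008). Bhaskar et al. (2016) modelled this by treating each allele frequency as a stationary random field with unspecified covariance. Their algorithm GAP turns short genetic distances into a map. It places each individual at one point, and they left the incorporation of admixture as an open problem.

With admixture, even identifiability is unclear. Locating ancestors seems to require the allele frequency surfaces, and learning those surfaces seems to require people who come from one place. Suppose that everyone has $k=2^g$ ancestors, $g$ generations back, scattered over the habitat. Can genotypes alone reveal where those ancestors lived? If so, how large can $k$ be?

Yang et al. (2014) locate recent ancestors using parametric frequency surfaces fitted to reference samples. Bradburd et al. (2016) fit a parametric covariance with one admixture source per sample. For finitely many source populations, identifiability is known under anchor conditions, which ask for unadmixed individuals or private alleles (Cabreros and Storey, 2019; van Waaij, 2022). It is also known for special mixing laws such as the Dirichlet (Anandkumar et al., 2012).

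The theory of continuous geography gives each individual a single position. This includes results for smooth stationary kernels (Whiteley et al., 2021), unknown monotone links (Fefferman et al., 2025; Huang et al., 2026), and PCA in spatial Wright–Fisher models (Feldman and Rosset, 2026). Our problem is also related to sparse coding. There, Butucea et al. (2022) treat a known continuous dictionary, while Ma et al. (2016) and Schramm and Steurer (2017) treat unknown finite ones.

In this work we answer both questions for rough stationary fields, under the assumptions of Section 2.1. The required number of SNPs has order $k^{2+\alpha/2}$. A polynomial-time algorithm attains this order from genotypes alone (Theorem 1). For common variants, a perfect reference panel does not improve it (Theorem 2). To our knowledge, this is the first recovery guarantee for admixture over a continuum with unknown allele frequencies.

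Two observations drive the proof. First, damping the *leading* principal components removes the effect of assortative mating and leaves each ancestor with a localized signature. Second, the signature of one place suffices to learn the signatures of its neighbours, so the whole habitat can be explored from one starting point.

## 2 Methods

### 2.1 Model

Let $\Omega\subset\mathbb R^2$ be compact and convex, with nonempty interior. Following Bhaskar et al. (2016), the allele frequencies $q_1,\dots,q_p:\Omega\to[0,1]$ are independent measurable random fields with
$$\mathbb E\,q_\ell(z)=\mu_\ell,\qquad \operatorname{Cov}(q_\ell(z),q_\ell(z'))=\eta(z-z').$$
The means and $\eta$ are unknown, and the fields need not be Gaussian. Write $\gamma(h)=2(\eta(0)-\eta(h))$ for the variogram.

Individual $i\le n$ has ancestors born at $z_{i1},\dots,z_{ik}\in\Omega$. These $k$-tuples are i.i.d. and independent of the fields. Given fields and birthplaces, the genotypes are independent, with
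$$x_{i\ell}\sim\mathsf{Binomial}\Big(2,\ \frac1k\sum_{j=1}^k q_\ell(z_{ij})\Big).$$
The weights are equal because an allele copy is equally likely to descend from each ancestor. The case $k=1$ is the original model.

Fix $\alpha\in(0,2)$ and $L\ge1$. We assume the following.

**(A1) Roughness.** We have $\eta(h)=\int e^{i\langle\omega,h\rangle}s(\omega)\,d\omega$, where $s(\omega)\ge L^{-1}(1+|\omega|)^{-2-\alpha}$ everywhere and $s(\omega)\le L|\omega|^{-2-\alpha}$ for $|\omega|\ge1$. There is an unknown norm $|\cdot|_\eta$, with $L^{-1}|h|\le|h|_\eta\le L|h|$, such that
$$\big|\gamma(h)-|h|_\eta^\alpha\big|\le L|h|^{\alpha+1/L}\qquad(|h|\le1).$$

**(A2) Families.** Each individual has random $L$-Lipschitz probability densities $\rho_1,\dots,\rho_k$ on $\Omega$, with an arbitrary unknown joint law. Given them, the birthplaces are independent with these densities. The average $\pi=k^{-1}\sum_j\mathbb E\rho_j$ is at least $1/L$.

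For example, $\rho_j$ can be the dispersal density of ancestor $j$ given all later generations of the pedigree. Those generations may mate assortatively in any way, provided $\pi$ stays bounded below.

Our lower bound uses a different condition, which excludes rare private alleles.

**(A3) Common variants.** For all $\ell$ and all $z,z',z''\in\Omega$,
$$\mathbb E\,\frac{(q_\ell(z)-q_\ell(z'))^2}{q_\ell(z'')(1-q_\ell(z''))}\le L|z-z'|^\alpha .$$

Both (A1) and (A3) hold for the isotropic simulation model of Bhaskar et al. with exponent in $(0,2)$. They also hold for the directional model with exponent in $[1,2)$, when each SNP has its own independent direction (§2.4).

### 2.2 Algorithm

The algorithm receives the genotypes, $k$, a target accuracy, and constants determined by $\alpha,L,\Omega$. It has five steps, specified in §1 of the Supplementary Information.

1. Damp the leading principal components. Each filtered genotype is then a noisy sum of $k$ unknown signatures $\psi(z_{ij})$.
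2. Use third moments to find a direction correlated with some signature.
3. Learn nearby signatures from the individuals who score highly in that direction. Repeat from each new signature.
4. Test every individual for every learned signature.
5. Build a map from shortest paths between signatures.

## 3 Results

### 3.1 Reconstruction from genotypes alone

An estimator returns a finite metric space $(\mathcal V,\hat d)$ of *sites*, coordinates $\hat z:\mathcal V\to\mathbb R^2$, and a list of at most $k$ sites for each individual. We call the output an **$\varepsilon$-reconstruction** if some map $\tau:\mathcal V\to\Omega$ satisfies the following.

**(a)** All but $\varepsilon nk$ of the birthplaces $z_{ij}$ can be matched, one-to-one within each individual, to listed sites $v$ with $|\tau(v)-z_{ij}|\le\varepsilon k^{-1/2}$.

**(b)** For all sites $v,v'$,
$$\big|\hat d(v,v')-|\tau(v)-\tau(v')|_\eta\big|\le\varepsilon\big(|\tau(v)-\tau(v')|_\eta+k^{-1/2}\big).$$

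**(c)** Some invertible affine map $\mathcal A$ satisfies $|\mathcal A\hat z(v)-\tau(v)|\le\varepsilon$ for every $v$.

Neighbouring ancestors of one person are typically about $k^{-1/2}$ apart, so (a) and (b) require resolving them individually. The affine ambiguity in (c) reflects the fact that affine maps preserve stationarity.

**Theorem 1.** *Assume (A1) and (A2), and let $\varepsilon\in(0,1)$. There are constants $\Lambda=\Lambda(\varepsilon,\alpha,L,\Omega)$ and $C=C(\alpha,L,\Omega)$ with the following property. For every $k\ge1$, if*
$$p\ge\Lambda k^{2+\alpha/2}\qquad\text{and}\qquad n\ge\Lambda k^{18},$$
*then the algorithm returns an $\varepsilon$-reconstruction with probability at least $1-\varepsilon$. It uses at most $n(\Lambda k)^C$ arithmetic operations.*

### 3.2 A matching lower bound

**Theorem 2.** *Assume (A3), and let all birthplaces be independent and uniform on $\Omega$. Interpret (b) with any norm within a factor $L$ of the Euclidean norm. There are $C,\varepsilon_0>0$, depending only on $L$ and $\Omega$, such that the following holds for $\varepsilon\le\varepsilon_0$ and $n\ge C\varepsilon^{-2}\log(2k)$. Every estimator, even one given $q_1,\dots,q_p$, satisfies (a) and (b) with probability at most*
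$$\frac{C\,(1+p\,k^{-2-\alpha/2})}{\log(1/\varepsilon)}.$$

Suppose that (A1) and (A3) hold, birthplaces are independent and uniform, and $n/k^{18}\to\infty$. By the two theorems, reconstruction with $\varepsilon\to0$ and probability tending to one is possible **if and only if $p/k^{2+\alpha/2}\to\infty$**. This is true whether or not the allele frequency surfaces are known.

The exponent has a simple interpretation. Moving one ancestor by $k^{-1/2}$ changes each expected genotype by about $k^{-1-\alpha/4}$. The threshold is the inverse square of this change.

## 4 Discussion

In this model, $p$ SNPs resolve birthplaces up to
$$g=\frac{\log_2p}{2+\alpha/2}+O(1)$$
generations back, at any sufficiently small fixed accuracy and with enough individuals. A polynomially large unlabelled sample reaches the same depth as a perfect reference panel, up to the additive constant.

The result is sharp only in the number of SNPs. We have not optimized the sample size or running time, and the algorithm is not practical as stated. The fine accuracy $\varepsilon k^{-1/2}$ concerns the matching and short distances, while global coordinates are guaranteed only to accuracy $\varepsilon$. Linkage, unequal ancestral contributions, migration barriers and differentiable frequency surfaces are outside Theorem 1.

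---

# Supplementary Information

## §1 Reconstruction algorithm

Constants $c,C$, including the named constants $\sigma,c_0,C_*$, depend only on $\alpha,L,\Omega$. We choose $\beta,t,\delta,\theta>0$ in that order, each sufficiently small in terms of $\varepsilon$ and the preceding ones. Set
$$r=\sqrt{\theta/k},\qquad\lambda=c_0\delta^{4/\alpha}.$$
Discard SNPs until $p=\lceil r^{-4-\alpha}\rceil$, and rescale each genotype vector to
$$y=\frac{k\,x}{2\sqrt{p\,r^\alpha}}\in[0,\theta]^p .$$
Reserve two training batches of $p^6$ individuals each, and give their members empty lists. Write $\hat{\mathbb E}$ for the average over the second batch.

For matrices, $\|\cdot\|$ is the operator norm. For matrices and tensors, $\|\cdot\|_F$ is the Frobenius norm. If $T$ is a symmetric 3-tensor, $T(u)$ is the matrix $T(u,\cdot,\cdot)$.

**Step (1): Filtering.** Let $\bar y$ and $\hat\Sigma$ be the mean and covariance of the first batch. Put
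$$F=\theta(\hat\Sigma+\theta I)^{-1},\qquad Y=F(y-\bar y).$$

**Step (2): Finding a seed.** Let $\Pi$ project onto the eigenvectors of $F\hat\Sigma F$ with eigenvalue at least $\theta^{3/2}$. Let $T'$ be the Frobenius projection of $\hat T=\theta^{-1}\hat{\mathbb E}(\Pi Y)^{\otimes3}$ onto the convex set
$$\mathcal K=\{T\text{ symmetric}:\ \|T(u)\|_F\le C_*|u|\text{ for all }u\}.$$
Draw $p^C$ standard Gaussian vectors $\mathsf g$. For each, take a unit eigenvector $u$ of $T'(\mathsf g)$ with largest absolute eigenvalue, and put $\pm u$ in a queue. This use of projection and random contraction comes from Ma et al. (2016) and Schramm and Steurer (2017).

**Step (3): Exploring the habitat.** Fix a smooth $w:\mathbb R\to[0,1]$ that is zero below $\sigma/2$ and one above $\sigma$. For each $u$ in the queue, compute
$$J_u=\theta^{-1}\hat{\mathbb E}\big[w(\langle u,Y\rangle)YY^{\mathsf T}\big].$$
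Let $\mathcal E_u$ be spanned by $u$ and the eigenvectors of $J_u$ with eigenvalue at least $\delta^2\lambda/8$. Let $P_u$ be its orthogonal projector.

Using an orthonormal basis of $\mathcal E_u$, take a fixed $\delta$-net of its ball of radius $C$. *Accept* a net point $v$ if
$$\langle u,v\rangle\ge3\sigma\qquad\text{and}\qquad\theta^{-1}\hat{\mathbb E}\,\Phi_v(P_uY)\ge\lambda/2.$$
Here $\Phi_v$ is a smooth $[0,1]$-valued function that is one within $2\delta$ of $v$ and zero beyond $3\delta$.

Go through the accepted points in turn. If $v$ is more than $10\delta$ from all current sites, add it to $\mathcal V$, record $P^v=P_u$, and put $v/|v|$ in the queue. Stop when the queue is empty.

**Step (4): Listing ancestors.** For an individual outside the training batches, call $v$ *detected* if $|P^vY-v|\le13\delta$. Retain a maximal set of detected sites with mutual distances above $30\delta$. If more than $k$ are retained, keep any $k$.

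**Step (5): Drawing the map.** Join two sites when $|v-v'|\le t^{\alpha/2}$. Let $\hat d$ be $tr$ times the graph distance. Shortest paths are used here as in ISOMAP (Tenenbaum et al., 2000) and GAP.

Take a maximal $\beta$-separated subset of $(\mathcal V,\hat d)$. Search for a norm and a planar configuration that reproduce its distances within $C\beta$. The search runs over fixed finite nets of a disc containing $\Omega$ and of the norms allowed in (A1). Give every other site the coordinates of its nearest member of this subset.

The algorithm aborts if it exceeds the operation count in Theorem 1.

## §2 Proofs

The notation $o(1)$ refers to $\theta\to0$ with the other tuning parameters fixed. It is uniform in $k$ and over all models satisfying (A1) and (A2). Note that $r\le\sqrt\theta$ and $1/p\le\theta^2$.

Let $\nu=r^{-2}\pi$, so that $k\pi=\theta\nu$, and write $\|\cdot\|_\nu$ for the $L^2(\nu)$ norm. By convexity and (A2), a ball of radius $ar$ centred in $\Omega$, with $a\le1$, has $\nu$-mass between $ca^2$ and $Ca^2$. Also $\rho_j\le C\pi$. Define
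$$\Delta(z,z')=\sqrt{\gamma(z-z')/r^\alpha}\le C(|z-z'|/r)^{\alpha/2}.$$

We use two standard inequalities for symmetric $d\times d$ matrices (Tropp, 2012).

- If $0\preceq A_\ell\preceq rI$ are independent and $\sum\mathbb EA_\ell\preceq I$, then $\mathbb P(\|\sum(A_\ell-\mathbb EA_\ell)\|>a)\le2d\,e^{-a^2/(3r)}$ for $a\le1$.
- For fixed $A_\ell$ and independent standard normals $\mathsf g_\ell$, we have $\mathbb E\|\sum\mathsf g_\ell A_\ell\|\le(2\|\sum A_\ell^2\|\log 2d)^{1/2}$.

**Discretization.** Partition $\Omega$ into at most $p^C$ cells of diameter at most $p^{-20/\alpha}$. On each cell, replace $q_\ell$ by its value at one representative point. The expected change at any point is at most $Cp^{-10}$, so the two genotype vectors of an individual can be coupled to differ with probability at most $Cp^{-9}$.

With probability $1-o(1)$, no training individual changes and only a fraction $o(1)$ of the others change. We may therefore prove Theorem 1 for the discretized fields.

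### §2.1 The filtered signatures

Write $q=(q_1,\dots,q_p)$ and define
$$\varphi(z)=\frac{q(z)-\int q\,d\pi}{\sqrt{p\,r^\alpha}},\qquad f_a=\langle a,\varphi\rangle,\qquad K=\int\varphi\varphi^{\mathsf T}d\nu,\qquad B=K+I.$$
Let $H$ be the reproducing kernel Hilbert space of $r^{-\alpha}\eta$. If $g(z)=\int e^{i\langle\omega,z\rangle}\hat g(\omega)\,d\omega$, then $\|g\|_H^2=r^\alpha\int|\hat g|^2/s$.

**Lemma 1.** *With probability $1-o(1)$ over the fields, the following hold.*

*(i) Uniformly in $z,z'$, we have $|\varphi(z)-\varphi(z')|=\Delta(z,z')+o(1)$.*

*(ii) For every $a$, we have $\|f_a\|_\infty+\|f_a\|_\nu\le C|B^{1/2}a|$.*

*(iii) For every $g$ with $\|g\|_H\le1$, there is $a$ with $|a|\le1+o(1)$ such that $f_a-(g-\int g\,d\pi)$ is $o(1)$ in both norms, uniformly in $g$.*

*Proof.* Apply Bernstein's inequality to the variables $(q_\ell(z)-q_\ell(z'))^2\in[0,1]$, with a union bound over pairs of cells. The square root of their average is within $C\sqrt{\log p/p}$ of $\sqrt{\gamma(z-z')}$. After division by $r^{\alpha/2}$, this error is at most $Cr^2\sqrt{\log p}=o(1)$. This proves (i).

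Averaging over a ball of radius $br$, with $b\le1$, now gives
$$\|f_a\|_\infty\le Cb^{-1}\|f_a\|_\nu+(Cb^{\alpha/2}+o(1))|a|.$$
Since $\|f_a\|_\nu^2=a^{\mathsf T}Ka$, taking $b=1$ proves (ii). The same averaging, with $b$ small, shows for any $f$ that
$$|f(z)-f(z')|\le C\Delta(z,z')+o(1)\ \text{ and }\ \|f\|_\nu=o(1)\quad\Longrightarrow\quad\|f\|_\infty=o(1).\tag{1}$$

Part (iii) is a random feature argument, as in Bach (2017). The coordinate functions satisfy $\|\varphi_\ell\|_\nu^2\le r^2$. On the cellwise constant functions in $L^2(\nu)$, put $\hat\Gamma=\sum_\ell\varphi_\ell\otimes\varphi_\ell$ and $\Gamma=\mathbb E\hat\Gamma$. After conjugation by $(\Gamma+r)^{-1/2}$, each summand has norm at most $r$. Since $r\log p\to0$, the first matrix inequality gives
$$\Gamma+r\preceq(1+o(1))(\hat\Gamma+r).$$

Let $\tilde g$ be the discretized and centred version of $g$. Discretization changes $g$ by at most $Cp^{-10}r^{-\alpha/2}$ pointwise, which is $o(1)$ in both norms. The reproducing property gives $\langle\tilde g,f\rangle_\nu^2\le\langle f,\Gamma f\rangle_\nu$ for all $f$. Hence
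$$\min_a\big\{|a|^2+r^{-1}\|\tilde g-f_a\|_\nu^2\big\}=\langle\tilde g,(\hat\Gamma+r)^{-1}\tilde g\rangle_\nu\le1+o(1).$$
This proves the $L^2$ claim, and (1) gives the uniform one. ∎

From now on we condition on such fields. For one individual,
$$y-\mathbb Ey=\sum_j\varphi(z_j)+\zeta.$$
Given the birthplaces and $\rho=(\rho_j)$, the coordinates of $\zeta$ are independent, centred and bounded by $\theta$. Put
$$m_j=\int\varphi\rho_j,\qquad\psi=F\varphi,\qquad\psi_u=\langle u,\psi\rangle.$$
For an individual outside the first batch,
$$Y=\sum_j\xi_j+U+F\zeta,\qquad\xi_j=\psi(z_j)-Fm_j,\qquad U=F\sum_jm_j+F(\mathbb Ey-\bar y).\tag{2}$$
Given $\rho$, the $\xi_j$ are independent and centred. The next lemma shows that the family effect $U$ is small.

**Lemma 2.** *With probability $1-o(1)$ over the first batch,*
$$\|(F-B^{-1})B^{1/2}\|\le C\sqrt\theta,\qquad\int\psi\psi^{\mathsf T}d\nu\preceq2I,\qquad|\psi|\le C,\tag{3}$$
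$$\mathbb E|U|^2+\sum_j\mathbb E|Fm_j|^2\le C\theta^2,\qquad|Fm_j|\le Cr,\qquad|U|\le Ckr.\tag{4}$$

*Proof.* Put $G=\sum_j\mathbb Em_jm_j^{\mathsf T}$ and $R=\mathbb E(\sum m_j)(\sum m_j)^{\mathsf T}$. By the law of total covariance and Chebyshev's inequality, with probability $1-o(1)$,
$$\hat\Sigma=\theta K-G+R+\Xi,\qquad\|\Xi\|\le2\theta^2,\qquad|\bar y-\mathbb Ey|\le1/p.\tag{5}$$

We first bound $\theta K-G$ from below. For $|z-z'|\le1/(2L^2)$,
$$\frac1k\sum_j\mathbb E\rho_j(z)\rho_j(z')\ge\pi(z)^2-L|z-z'|\pi(z)\ge\frac1{2L^2}.$$
For a function $f$, let $I(b)$ be the integral of $(f(z)-f(z'))^2$ over pairs in $\Omega$ at distance at most $b$. Inserting the midpoint and changing variables gives $I(b)\le16I(b/2)$. Iterating a bounded number of times yields $k^{-1}\sum_j\mathbb E\operatorname{Var}_{\rho_j}f\ge c\operatorname{Var}_\pi f$. Taking $f=f_a$, we obtain
$$\theta K-G\succeq c\theta K.\tag{6}$$
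Thus $A=\hat\Sigma+\theta I$ satisfies $A\succeq c\theta B+R$, and $Q=G+R$ satisfies $Q\preceq CA$.

Next we show that $B^{-1}$ nearly annihilates $m_j$. The function $\rho_j/\pi$ is bounded by $C$ and is $C$-Lipschitz. Extend it with the same properties to the plane, supported in a fixed disc. Remove its frequencies above $1/r$ to obtain $g$. By Plancherel and (A1), $\|g\|_H\le C$ and $\|g-\rho_j/\pi\|_\nu\le C$.

Lemma 1(iii) therefore gives $\rho_j/\pi=\text{const}+f_a+e$, with $|a|\le C$ and $\|e\|_\nu\le C$. Since $\int\varphi\,d\nu=0$,
$$m_j=r^2\Big(Ka+\int\varphi e\,d\nu\Big).$$
Both $B^{-1}K$ and $B^{-1}K^{1/2}$ are contractions, so $|B^{-1}m_j|\le Cr^2$. It follows that $\|B^{-1}Q^{1/2}\|_F\le C\theta$.

Write $G-R=Q^{1/2}OQ^{1/2}$ with $\|O\|\le1$. The resolvent identity reads
$$F-B^{-1}=B^{-1}Q^{1/2}OQ^{1/2}A^{-1}-B^{-1}\Xi A^{-1}.\tag{7}$$
Multiplying on the right by $A^{1/2}$ gives $\|(F-B^{-1})A^{1/2}\|\le C\theta$. As $A\succeq c\theta B$, the first bound in (3) follows. It implies $\|FB^{1/2}\|\le1+o(1)$, which with Lemma 1(ii) gives the other two.

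Multiplying (7) instead by $Q^{1/2}$, and using $A^{-1}=F/\theta$, gives
$$\|FQ^{1/2}\|_F\le C\theta+2\theta\|FQ^{1/2}\|_F.$$
This proves the first bound in (4). Finally, for unit $u$, we have $|\langle u,Fm_j\rangle|\le r^2\|\psi_u\|_\nu\|\rho_j/\pi\|_\nu\le Cr$, which gives the other two. ∎

We now condition on the first batch as well. The next lemma describes the surface $\psi(\Omega)$.

**Lemma 3.** *There is $b_0\in(0,1]$ such that, for each fixed $b\le b_0$ and all sufficiently small $\theta$, the following hold.*

*(i) We have $|\psi(z)|\ge c$ and $|\psi(z)-\psi(z')|\le\Delta(z,z')+o(1)$.*

*(ii) If $|z-z'|\ge br$, then $|\psi(z)-\psi(z')|\ge cb^{\alpha/2}$.*

*(iii) If $|z-z'|\le br$, then $|\psi(z)-\psi(z')|\ge(1-Cb^{1/2}-Cb^{1-\alpha/2})\Delta(z,z')-o(1)$.*

*(iv) The tensor $T=\int\psi^{\otimes3}d\nu$ belongs to $\mathcal K$ for a suitable $C_*$, and $\|T(\psi(z))\|\ge c$ for all $z$.*

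*Proof.* The upper bound in (i) follows from $\|F\|\le1$ and Lemma 1(i).

Fix a smooth $\chi:\mathbb R^2\to[0,1]$, supported in the unit disc and equal to one on the disc of radius $1/2$. The bump $g=\chi((\cdot-z)/(br))$ has $\|g\|_H\le Cb^{-\alpha/2}$ by (A1). Its mean under $\pi$ is at most $Cr^2$, so Lemma 1(iii) gives $a$ with $|a|\le Cb^{-\alpha/2}$ and $f_a=g+o(1)$ in both norms.

Put $a'=a-B^{-1}a$, so that $Ba'=Ka$. By Lemma 1(ii),
$$|B^{1/2}a'|^2=\langle f_a,f_{a'}\rangle_\nu\le\|g\|_{L^1(\nu)}\|f_{a'}\|_\infty+o(1)\|f_{a'}\|_\nu\le(Cb^2+o(1))|B^{1/2}a'|.$$
By (3), $\psi_a=f_a-f_{a'}+o(1)$ in both norms. Therefore
$$\|\psi_a-g\|_\infty+\|\psi_a-g\|_\nu\le Cb^2.$$
For small $b$ this gives $\psi_a(z)\ge3/4$, and $\psi_a(z')\le1/4$ whenever $|z-z'|\ge br$. Part (ii) and the rest of (i) follow.

By (i), $\langle\psi(z),\psi\rangle\ge c$ on the support of $g$ when $b$ is small. Hence $T(\psi(z),a,a)\ge cb^2-Cb^3$. Fixing a small $b$ proves the lower bound in (iv). For the upper bound, Schur's test and (3) give
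$$\|T(u)\|_F^2=\iint\psi_u(z)\psi_u(z')\langle\psi(z),\psi(z')\rangle^2\,d\nu\,d\nu\le C|u|^2.$$

For (iii), let $h=z-z'\ne0$ and $N=1/(r\sqrt b)$. Choose $g$ with $\|g\|_H=1$ and $\hat g(\omega)$ a positive multiple of
$$\big(e^{-i\langle\omega,z\rangle}-e^{-i\langle\omega,z'\rangle}\big)\,s(\omega)\,\mathbf 1\{|\omega|\ge N\}.$$
Then $r^\alpha(g(z)-g(z'))^2$ is the contribution of frequencies above $N$ to $\gamma(h)$. The remaining frequencies contribute at most $C|h|^2N^{2-\alpha}\le Cb^{1-\alpha/2}\gamma(h)$. Thus
$$g(z)-g(z')\ge(1-Cb^{1-\alpha/2})\Delta(z,z').$$
The upper bound on $s$ gives $\|g\|_\nu^2\le C(rN)^{-2-\alpha}\le Cb$.

Take $a$ from Lemma 1(iii), and again put $a'=a-B^{-1}a$. Then $|a'|^2\le a^{\mathsf T}Ka\le Cb+o(1)$, and so
$$\psi_a(z)-\psi_a(z')\ge g(z)-g(z')-C\sqrt b\,\Delta(z,z')-o(1).$$
Since $|a|\le1+o(1)$, this proves (iii). ∎

### §2.2 Proof of Theorem 1

We first show that, in any bounded number of directions, a large value of $Y$ is explained by a single ancestor.

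**Lemma 4.** *Fix $M$. Let $P:\mathbb R^p\to\mathbb R^d$ be linear, with $d\le M$ and $\|P\|\le2$. Let $\Phi\in C^3(\mathbb R^d)$ satisfy $|\nabla^i\Phi(x)|\le M|x|^2$ for $0\le i\le3$. For $D\subset\Omega$ with $\nu(D)\le M$, put $Y^D=Y-\sum_j\psi(z_j)\mathbf 1_D(z_j)$. Then*
$$\mathbb E\,\Phi(PY^D)=\theta\int_{\Omega\setminus D}\Phi(P\psi)\,d\nu+O_M(\theta^{3/2}).\tag{8}$$
*For each fixed $\Phi$, with probability $1-o(1)$, the case $D=\emptyset$ also holds with $\hat{\mathbb E}$ in place of $\mathbb E$, simultaneously for all $P$.*

*Proof.* Constants here may depend on $M$. Let $V_j=P\psi(z_j)\mathbf 1_{\Omega\setminus D}(z_j)$ and $Z_j=V_j-\mathbb E[V_j\mid\rho]$. By (2)–(4), the $Z_j$ are bounded, $|Z_j-V_j|\le Cr$, and
$$PY^D=\sum_jZ_j+W,\qquad\mathbb E|W|^2\le C\theta^2,\qquad\sum_j\mathbb E[|V_j|^2\mid\rho]\le C\theta.$$
Here $W=PU+PF\zeta-\sum_j\int_DP\psi\,\rho_j$. Given $\rho$, every partial sum $S$ of the $Z_j$ has second and fourth moments at most $C\theta$.

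Since $\Phi(0)=0$ and $\nabla\Phi(0)=0$, Taylor's formula gives, for bounded $Z$,
$$|\Phi(S+Z)-\Phi(S)-\Phi(Z)-\langle\nabla\Phi(S),Z\rangle|\le C(|S|+|S|^2)|Z|^2.$$
Adding the $Z_j$ one at a time, conditionally on $\rho$, we get
$$\mathbb E\,\Phi\Big(\sum_jZ_j\Big)=\sum_j\mathbb E\,\Phi(Z_j)+O(\theta^{3/2}).$$
Replacing $Z_j$ by $V_j$ costs at most $Cr(|V_j|^2+r^2)$, and these costs have total expectation $O(\theta^{3/2})$. The sum $\sum_j\mathbb E\Phi(V_j)$ is the main term of (8).

Considering $|W|\le1$ and $|W|>1$ separately gives
$$|\Phi(S+W)-\Phi(S)|\le C(|W||S|^2+|W|^2).$$
By Cauchy–Schwarz, this has expectation $O(\theta^{3/2})$. This proves (8).

For the empirical statement, $\Phi(PY)$ is bounded by $Cp$ and is $p^C$-Lipschitz in $P$. Apply Hoeffding's inequality on a net of $\exp(Cp\log p)$ maps $P$. With $p^6$ samples, the uniform error is at most $1/p\le\theta^2$, except with probability $\exp(Cp\log p-cp^2)$. ∎

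**Lemma 5 (one seed).** *There is a constant $\sigma>0$, with $8\sigma\le\inf|\psi|$, such that with probability $1-o(1)$ Step (2) produces a unit vector $u$ with $\max_z\psi_u(z)\ge4\sigma$.*

*Proof.* By (5) and (6), $F\hat\Sigma F$ is within $2\theta^2$ of a matrix that dominates $c\theta FKF$. By (3) and (4), that matrix has trace at most $C\theta/r^2$. It follows that
$$\operatorname{rank}\Pi\le C\theta^{-1/2}r^{-2},$$
and that $\|\psi_u\|_\nu^2\le C\sqrt\theta$ for unit $u\in\ker\Pi$. For such $u$, (1) gives $\|T(u)\|\le2\|\psi_u\|_\infty=o(1)$. Thus $T^\Pi=\int(\Pi\psi)^{\otimes3}d\nu$ belongs to $\mathcal K$ and satisfies
$$\|T^\Pi(e)-T(e)\|=o(1)\qquad(|e|=1).\tag{9}$$

We next compare $\hat T$ with $T^\Pi$. Put $S=\sum\xi_j$ and $Z=S+U$. Then
$$\mathbb EZ^{\otimes3}=\sum_j\mathbb E\xi_j^{\otimes3}+3\operatorname{Sym}\mathbb E[U\otimes\operatorname{Cov}(S\mid\rho)]+\mathbb EU^{\otimes3}.$$
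We bound these terms in Frobenius norm using (3) and (4).

- The first differs from $\theta T$ by at most $C\sum_j\mathbb E|Fm_j|\le C\sqrt k\,\theta=C\theta^{3/2}/r$.
- The matrix $\operatorname{Cov}(S\mid\rho)$ has norm at most $C\theta$ and trace at most $C\theta/r^2$. So the second term is at most $C\theta^2/r$.
- The third is at most $\mathbb E|U|^3\le Ckr\theta^2=C\theta^3/r$.

The genotype noise adds two terms to $\mathbb E(\Pi Y)^{\otimes3}$.

- One is $3\operatorname{Sym}\mathbb E[\Pi Z\otimes\operatorname{Cov}(\Pi F\zeta\mid z_1,\dots,z_k)]$. Applying Cauchy–Schwarz to each entry of the covariance bounds it by $3\|\mathbb EZZ^{\mathsf T}\|^{1/2}\theta^2\sqrt{\operatorname{rank}\Pi}\le C\theta^2/r$.
- The other is $\sum_\ell\mathbb E\zeta_\ell^3\,(\Pi Fe_\ell)^{\otimes3}$, where $e_\ell$ are the coordinate vectors. Its squared norm is at most $\theta^6\sum_{\ell,\ell'}|(F\Pi F)_{\ell\ell'}|^3\le\theta^6\operatorname{rank}\Pi$.

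The sampling error of the third moment has expected squared norm at most $Cp^{-3}$. Projection onto $\mathcal K$ cannot increase the distance to $T^\Pi$. Hence, with probability $1-o(1)$,
$$\|T'-T^\Pi\|_F\le\|\hat T-T^\Pi\|_F\le C\sqrt\theta/r.$$
By (3),
$$\int\|(T'-T^\Pi)(\psi(z))\|_F^2\,d\pi(z)\le2r^2\|T'-T^\Pi\|_F^2\le C\theta.$$
Together with (9) and Lemma 3, this gives a unit vector $e=\psi(z)/|\psi(z)|$ with $\|T'(e)-T(e)\|=o(1)$ and $\|T(e)\|\ge c_1>0$.

Write $\mathsf g=\mathsf g_0e+\mathsf g'$ with $\mathsf g'\perp e$. Symmetry and $T'\in\mathcal K$ give $\|\sum_\ell T'(e_\ell)^2\|\le C_*^2$. By Jensen's inequality and the Gaussian matrix bound,
$$\mathbb E\|T'(\mathsf g')\|\le\mathbb E\|T'(\mathsf g)\|\le C\sqrt{\log p}.$$
The independent scalar $\mathsf g_0$ exceeds any fixed multiple of $\sqrt{\log p}$ with inverse polynomial probability. So, with probability at least $p^{-C}$,
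$$\|T'(\mathsf g)/\mathsf g_0-T(e)\|\le c_1/3.$$
With a large enough polynomial number of draws, this happens at least once with probability $1-o(1)$. The corresponding eigenvector satisfies
$$c_1/3\le|T(e,u,u)|\le\|\psi_u\|_\infty\|\psi_e\|_\nu\|\psi_u\|_\nu\le2\|\psi_u\|_\infty.$$
Thus $u$ or $-u$ has the required property, for a small enough $\sigma$. ∎

By Lemma 3(i), we can choose $c_0$ so that, for every $z$ and all small $\theta$,
$$\mathcal N(z)=\{z':|\psi(z')-\psi(z)|\le\delta/2\}\quad\text{has}\quad\nu(\mathcal N(z))\ge\lambda.$$
By Lemma 3(ii), we can take $\delta\le\sigma/100$ so small that
$$|\psi(z)-\psi(z')|\le100\delta\quad\Longrightarrow\quad|z-z'|\le r.\tag{10}$$

**Lemma 6 (exploration).** *With probability $1-o(1)$, the following hold.*

*(i) For every unit $u$, $\dim\mathcal E_u\le C_\delta$, and $|\psi(z)-P_u\psi(z)|\le\delta$ whenever $\psi_u(z)\ge2\sigma$.*

*(ii) Each site $v$ has a point $\tau(v)\in\Omega$ with $|v-\psi(\tau(v))|\le4\delta$. Moreover, $|\mathcal V|\le1/(\lambda r^2)$.*

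*(iii) Every $\psi(z)$ is within $12\delta$ of a site.*

*Proof.* Apply the empirical part of Lemma 4 to $\Phi(x_1,x_2)=w(x_1)x_2^2$. Uniformly in $u$, and in operator norm,
$$J_u=\int w(\psi_u)\psi\psi^{\mathsf T}d\nu+o(1).$$
The integral has trace at most $C\nu\{\psi_u\ge\sigma/2\}\le C$. This bounds $\dim\mathcal E_u$.

Suppose that $\psi_u(z)\ge2\sigma$ and that $\psi_e(z)>\delta$ for a unit vector $e\perp\mathcal E_u$. On $\mathcal N(z)$ we have $w(\psi_u)=1$ and $\psi_e\ge\delta/2$. So $e^{\mathsf T}J_ue\ge\delta^2\lambda/4-o(1)$, contrary to the definition of $\mathcal E_u$. This proves (i).

In orthonormal coordinates, the functions $\Phi_v$ with $|v|\ge3\sigma$ belong to a fixed finite family and vanish near zero. Lemma 4 therefore gives, for all tests at once,
$$\theta^{-1}\hat{\mathbb E}\,\Phi_v(P_uY)=\int\Phi_v(P_u\psi)\,d\nu+o(1).$$
If $v$ is accepted, some $z$ has $|P_u\psi(z)-v|\le3\delta$. Since $u\in\mathcal E_u$, we have $\psi_u(z)\ge3\sigma-3\delta$. Then (i) gives $|\psi(z)-v|\le4\delta$, and we set $\tau(v)=z$. Sites are more than $10\delta$ apart, so the sets $\mathcal N(\tau(v))$ are disjoint. As $\nu(\Omega)=r^{-2}$, this proves (ii).

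Conversely, suppose that $u$ enters the queue and $\psi_u(z)\ge4\sigma$. Take a net point $v$ within $\delta$ of $P_u\psi(z)$. Then $\langle u,v\rangle\ge3\sigma$ and $\Phi_v(P_u\psi)=1$ on $\mathcal N(z)$, so $v$ is accepted. It lies within $2\delta$ of $\psi(z)$, so some site lies within $12\delta$ of $\psi(z)$. Call a point with this last property *covered*.

By Lemma 5, some point is covered. Suppose that $z$ is covered by $v$ and that $|z'-z|\le cr$, where $c$ is small enough to ensure $|\psi(z')-\psi(z)|\le\sigma$. The vector $u=v/|v|$ enters the queue, and
$$\psi_u(z')\ge|v|-12\delta-\sigma\ge7\sigma-24\delta\ge4\sigma.$$
So $z'$ is covered too. Since $\Omega$ is connected, every point is covered. ∎

Errors do not accumulate during the exploration, because the bound $4\delta$ holds for every seed. We now verify (a)–(c), conditionally on the events of the lemmas.

**Matching the ancestors.** Consider an individual outside the training batches. For each $z$, choose a site $v(z)$ within $12\delta$ of $\psi(z)$. Call ancestor $j$ *good* if no other ancestor of this individual lies within $r$ of $z_j$, and
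$$|P^{v(z_j)}(Y-\psi(z_j))|\le\delta.$$
The first condition fails with probability at most $Ckr^2=C\theta$. For the second, condition on $\rho$ and $z_j$. This fixes the projector and leaves the other $\xi_{j'}$ independent and centred. By (2)–(4), the squared norm has expectation at most $C_\delta\theta$. So each ancestor is good with probability $1-O_\delta(\theta)$, and in that case $v(z_j)$ is detected.

Call a detected site $v$ *false* if no ancestor lies in
$$D_v=\{z:|\psi(z)-v|\le15\delta\}.$$
By (10), $\nu(D_v)\le C$. Take a smooth $\Phi\ge0$ that is one within $13\delta$ of $v$ and zero beyond $14\delta$. If $|P^v\psi(z)-v|\le14\delta$, then Lemma 6(i) applies and gives $z\in D_v$. Hence the integral in (8), with $D=D_v$, vanishes. Since $Y=Y^{D_v}$ when $v$ is false,
$$\mathbb P(v\text{ is false})\le\mathbb E\,\Phi(P^vY^{D_v})=O_\delta(\theta^{3/2}).$$
By Lemma 6(ii), the expected number of false sites is $O_\delta(k\sqrt\theta)$.

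Each good ancestor has its signature within $42\delta$ of a retained site $v$. By (10), $|z_j-\tau(v)|\le r$, and distinct good ancestors receive distinct sites. Each ancestor belongs to $D_v$ for at most one retained $v$, so at most $k$ retained sites are not false. Cutting the list to length $k$ therefore loses no more matches than there are false sites.

The expected unmatched fraction is thus $O_\delta(\sqrt\theta)$. For small $\theta$ we have $r\le\varepsilon k^{-1/2}$. Provided $n\ge8p^6/\varepsilon$, so that the training batches are negligible, Markov's inequality gives (a) with probability $1-o(1)$.

**Distances.** By (A1), $\Delta(z,z')=(1+o(1))(|z-z'|_\eta/r)^{\alpha/2}$ for $|z-z'|\le Cr$.

If $v$ and $v'$ are adjacent, then $|\psi(\tau(v))-\psi(\tau(v'))|\le t^{\alpha/2}+8\delta$. Lemma 3(ii) gives $|\tau(v)-\tau(v')|\le Ctr$. With our order of parameters, Lemma 3(iii) improves this to
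$$|\tau(v)-\tau(v')|_\eta\le(1+\beta)tr.$$

Conversely, suppose that $|z-z'|_\eta\le(1-\beta)tr$. By Lemma 3(i), any sites covering $z$ and $z'$ are equal or adjacent. Using the triangle inequality in one direction, and subdividing a segment in the other, we obtain for all sites
$$\frac{|\tau(v)-\tau(v')|_\eta}{1+\beta}\le\hat d(v,v')\le\frac{|\tau(v)-\tau(v')|_\eta}{1-\beta}+tr.$$
This proves (b).

**Coordinates.** By the last display, the subset in Step (5) has at most $C/\beta^2$ members. The search succeeds, since rounding $\tau$ and $|\cdot|_\eta$ to the nets gives a solution. For the norm $|\cdot|'$ that it returns,
$$\big||\hat z(v)-\hat z(v')|'-|\tau(v)-\tau(v')|_\eta\big|\le C\beta\qquad\text{for all }v,v'.$$
Also, $\tau(\mathcal V)$ is $r$-dense in $\Omega$, by Lemma 6 and (10).

Suppose that (c) failed along a sequence with $\beta,r\to0$. Pass to a subsequence on which both norms converge and the sets $\{(\tau(v),\hat z(v))\}$ converge in Hausdorff distance. The limit is the graph of an isometric embedding of $\Omega$ from one normed plane into another. By invariance of domain, it maps the interior of $\Omega$ onto an open set.

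Mankiewicz (1972) proved that an isometry from a connected open subset of a real normed space onto an open subset of another extends to an affine isometry of the spaces. The inverse of this extension satisfies (c) far enough along the subsequence, which is a contradiction.

**Resources.** The tuning parameters do not depend on $k$, and $p\le2(k/\theta)^{2+\alpha/2}$. A large enough $\Lambda$ therefore supplies these SNPs and ensures $n\ge8p^6/\varepsilon$. The algorithm processes at most $p^C+1/(\lambda r^2)$ seeds, with $C_\delta$ tests for each. The search in Step (5) has size independent of $k$. The remaining work is linear algebra, shortest paths and one semidefinite program, for which inverse polynomial accuracy suffices. ∎

### §2.3 Proof of Theorem 2

**Information in one genome.** Partition $\Omega$ into at most $Ck$ cells of diameter at most $k^{-1/2}$. Let $W$ record how many ancestors lie in each cell. It takes at most $2^{Ck}$ values, so its entropy is at most $Ck$.

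Put $\vartheta_\ell=k^{-1}\sum_jq_\ell(z_j)$ and $\bar\vartheta_\ell=\mathbb E[\vartheta_\ell\mid W,q]$. Compare the genotype law with the product of the laws $\mathsf{Binomial}(2,\bar\vartheta_\ell)$. Bounding each Bernoulli divergence by its $\chi^2$ divergence gives
$$I(z_1,\dots,z_k;x\mid q)\le Ck+2\sum_\ell\mathbb E\,\frac{\operatorname{Var}(\vartheta_\ell\mid W,q)}{\bar\vartheta_\ell(1-\bar\vartheta_\ell)}.$$

Given $W$, the birthplaces can be relabelled to be independent and uniform on their cells. If $z_j'$ is an independent point of the same cell as $z_j$, the variance equals
$$\frac1{2k^2}\sum_j\mathbb E\big[(q_\ell(z_j)-q_\ell(z_j'))^2\mid W,q\big].$$
By convexity, $1/(\bar\vartheta_\ell(1-\bar\vartheta_\ell))$ is at most the average of $1/(q_\ell(1-q_\ell))$ under a probability measure determined by $W$. Since $W$ is independent of $q$, (A3) gives
$$I(z_1,\dots,z_k;x\mid q)\le Ck+Lp\,k^{-1-\alpha/2}.\tag{11}$$
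Given $q$, individuals are independent. The total information $I_n$ is therefore at most $n$ times this bound.

**Information needed for success.** Fix an output and put $h=\varepsilon k^{-1/2}$. Choose a maximal $2h$-separated subset $\mathcal V_0$ of $(\mathcal V,\hat d)$. If (b) holds for some $\tau$, the points $\tau(\mathcal V_0)$ are $ch$-separated, so $|\mathcal V_0|\le C/h^2$. Each $\tau(v)$ is then within $Ch$ of the image of the nearest member of $\mathcal V_0$.

Round $\tau$ on $\mathcal V_0$ to an $h$-net of $\Omega$. There are at most $(C/h^2)^{C/h^2}$ possible results. For each result, a matched birthplace must lie within $Ch$ of one of at most $k$ specified points, which has probability at most $C\varepsilon^2$. At least half of the birthplaces must be matched. So the fixed output succeeds, under the prior, with probability at most
$$(Ck/\varepsilon^2)^{Ck/\varepsilon^2}\,2^{nk}\,(C\varepsilon^2)^{nk/2}\le\varepsilon^{nk/2},$$
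by our assumptions on $\varepsilon$ and $n$.

Fano's inequality, applied conditionally on $q$, now gives
$$\mathbb P(\text{success})\le\frac{I_n+\log2}{(nk/2)\log(1/\varepsilon)}.$$
Substituting (11) proves the theorem. ∎

### §2.4 The simulation models of Bhaskar et al.

In the isotropic model, $q_\ell$ is the logistic transform of a centred Gaussian field with correlation $\varrho(h)=e^{-|\alpha_1h|^\alpha}$. The Hermite expansion gives
$$\eta=\sum_{m\ge1}c_m\varrho^m,\qquad c_m\ge0,\quad c_1>0.$$
The logistic function has bounded derivatives, so $\sum m^2c_m<\infty$. Hence $\gamma(h)=c|h|^\alpha+O(|h|^{2\alpha})$.

The spectral density of $\varrho^m$ is a stable density. It is at most $Cm|\omega|^{-2-\alpha}$, and for $m=1$ it is at least $c(1+|\omega|)^{-2-\alpha}$ (Blumenthal and Getoor, 1960). This proves (A1).

In the directional model, $|h|$ is replaced by $|\langle u,h\rangle|$, where the direction $u$ has a density bounded above and below. The one-dimensional stable bounds have exponent $-1-\alpha$, and averaging over directions contributes a factor of order $1/|\omega|$. The leading term of $\gamma$ is proportional to $\mathbb E|\langle u,h\rangle|^\alpha$, which is the $\alpha$th power of a norm when $\alpha\ge1$.

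In both models, (A3) follows from Cauchy–Schwarz and Gaussian moment bounds.
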